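# Spontaneous Collusion Between Q-Learners Is Transient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent $\varepsilon$-greedy Q-learners without memory often cooperate in simulations of the prisoner's dilemma. The usual explanation is a collusive rest point of their fluid approximation, which exists when exploration is low. Whether the algorithm itself stays collusive, at a fixed $\varepsilon$ and a small learning rate $\alpha$, has remained open. We show that it does not, for patient learners with low exploration, arbitrarily small payoff noise, and a class of dilemmas containing the standard examples. From any initial tables, the learners reach mutual defection in $O(\alpha^{-1}\log\alpha^{-1})$ expected rounds, and this order is attained. With polynomially decreasing learning rates, they converge to defection almost surely. The proof studies the differences of Q-values as a fast random walk, which selects among the solutions of the discontinuous fluid equation.

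## 1 Introduction

### 1.1 Background and Motivation

Independent Q-learners can sustain high prices in simulations [4], even when they have no memory with which to punish a deviation [1]. In the prisoner's dilemma, they then keep choosing a strictly dominated action. Wunder, Littman and Babes [11] reported non-convergence of an infinitesimal model of $\varepsilon$-greedy Q-learning in this game. Banchio and Mantegazza [1] explained the cooperation by *spontaneous coupling*: for small $\varepsilon$, the fluid limit has a symmetric pseudo-steady state at which each player's two Q-values are equal. Geng et al. [7] give a related analysis of the symmetric dynamics.

These results do not determine what the algorithm does in the long run. A fluid limit covers only $O(1/\alpha)$ rounds. Moreover, the pseudo-steady state lies on two discontinuity surfaces at once, where the fluid equation has many solutions.

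Results on the stochastic process concern other regimes. Dolgopolov [5] and Xu and Zhao [12] show that defection is stochastically stable when $\varepsilon\to0$ at fixed $\alpha$, a limit in which one can wait for rare sequences of experiments. Bertrand et al. [3] prove that cooperation is learned when the players have one period of memory and share a table.

### 1.2 Contributions

We fix $\varepsilon$ and let $\alpha\to0$, which is the regime of the fluid approximation. A stable collusive state would survive for a time exponential in $1/\alpha$. Under the assumptions of Theorem 1, the worst-case lifetime of collusion is instead $\Theta(\alpha^{-1}\log\alpha^{-1})$. We also obtain almost sure convergence to the Nash equilibrium under the usual decreasing learning rates. To our knowledge, neither statement was known.

Several tools are borrowed. The approximation by a differential inclusion follows [2]. Freezing the slow variables to study a fast one is the averaging method, applied to Q-learners with Lipschitz policies and a uniformly ergodic fast variable in [9]. Our fast variable may be transient, and we use Lyapunov functions of the kind developed for walks in a quadrant [6]. The idea that noise drives a stochastic approximation away from unstable sets goes back to work such as [10].

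### 1.3 Structure

Section 2 defines the process and its elementary motions. Section 3 states and proves the theorem. Section 4 gives examples, and Section 5 discusses the limits of the result. The lemmas are proved in Appendix A.

## 2 Framework

### 2.1 Definitions

A player's mean payoff is $R$ for mutual cooperation, $P$ for mutual defection, $T$ for defecting alone and $S$ for cooperating alone.

**Definition 1 (Learners).** Player $i\in\{1,2\}$ holds values $Q^i(C)$ and $Q^i(D)$. Her *greedy action* is $C$ if $Q^i(C)>Q^i(D)$, and $D$ otherwise. In each round she plays the other action with probability $\eta=\varepsilon/2$, independently of the past and of her opponent. She receives a reward $r_i$, equal to her mean payoff plus noise. She then replaces the value $Q$ of the action played by
$$(1-\alpha)Q+\alpha\,(r_i+\gamma\max Q^i).$$

By an affine change we take $R=1$, $P=0$, $T=1+g$ and $S=-s$. Put
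$$l=1+s,\qquad d=l-g,\qquad K=\frac1{1-\gamma},\qquad k=K-1,\qquad h=\frac{\alpha}{K}.$$
Let $x_i=Q^i(C)/K$, $y_i=Q^i(D)/K$ and $M_i=\max(x_i,y_i)$. The *gap* of player $i$ is $z_i=x_i-y_i$. According to the action played, the update is
$$\Delta x_i=h(r_i-x_i+kz_i^-)\qquad\text{or}\qquad \Delta y_i=h(r_i-y_i+kz_i^+).\tag{1}$$
With bounded rewards, the state $q=(x_1,y_1,x_2,y_2)$ stays in a fixed cube.

We write $\Sigma=\{z_1=z_2=0\}$. A point of $\Sigma$ is described by its *levels* $v_i=x_i=y_i$.

### 2.2 Scaled Process and Elementary Motions

*Time* means the sum of the steps used so far. To cover decreasing learning rates, we allow any deterministic steps in $[h/2,h]$. The *drift* is the mean increment per unit time. Let $b_G(q)$ be the drift of $q$ under the greedy profile $G\in\{CC,CD,DC,DD\}$.

**Definition 2 (Fluid path).** A fluid path is a Lipschitz curve whose derivative is almost everywhere a convex combination of the $b_G(q)$. Only profiles with $G_i=C\Rightarrow z_i\ge0$ and $G_i=D\Rightarrow z_i\le0$ may be used.

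If $\pi$ denotes the resulting frequencies of the played profiles, then
$$\begin{aligned}\dot x_1&=\pi_{CC}(1-M_1)-\pi_{CD}(M_1+s)+K\eta z_1^-,\\ \dot y_1&=\pi_{DC}(T-M_1)-\pi_{DD}M_1+K\eta z_1^+,\end{aligned}\tag{2}$$
and symmetrically for player 2.

The payoffs against an exploring opponent are $R'=1-\eta l$, $S'=\eta l-s$, $T'=(1-\eta)T$ and $P'=\eta T$. Where both gaps are negative, (2) is a stable linear system. Its rest point $q^*$ has
$$y^*=P',\qquad x^*=P'-(P'-S')/K.$$
Let $\mathcal O$ be a small open sublevel set of a quadratic Lyapunov function of this system, with closure inside $\{z_1,z_2<0\}$. Define two thresholds,
$$v^+=R'-\frac{\eta(T'-R')}{1-2\eta},\qquad v^-=P'+\frac{\eta(P'-S')}{1-2\eta}.$$

A **truce** is the motion with greedy profile $CC$:
$$\dot x_i=(1-\eta)(R'-x_i),\qquad \dot y_i=\eta(T'-x_i+Kz_i),\qquad \dot z_i=(1-2\eta)(v^+-x_i)-K\eta z_i.\tag{3}$$
It ends when a gap is about to become negative. This happens in finite time, and the player concerned then has $x_i=y_i\ge v^+$.

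A **raid** by player 1 is the motion in which she is $D$-greedy and player 2 follows the sign of $z_2$. It ends when $z_1$ is about to become positive. If player 2 cooperates with frequency $p$, then
$$\dot x_1=\eta(pl-s-x_1+k|z_1|),\qquad \dot y_1=(1-\eta)(pT-y_1).\tag{4}$$
While $z_2>0$ we have $p=1-\eta$, and $z_2$ falls to zero. It then *slides*, that is, stays at zero, as long as $y_2>v^-$. During sliding, $p=(y_2-P')/(2y_2-P'-S')$ and
$$\dot y_2=-(1-p)(y_2-P'),\qquad \dot z_1=(1-2\eta)\big(y_1-F_\eta(y_2)\big)-K\eta z_1,\tag{5}$$
where
$$F_\eta(v)=v^-+\lambda(v)(v-v^-),\qquad \lambda(v)=\frac{(1-\eta)T-\eta l}{2v-P'-S'}.$$
A **cycle** is a truce followed by the raid of the player who ends it.

The truce and the two raids are the three *branches* at a point of $\Sigma$ with levels above $v^-$. The truce is *open* if $\max(v_1,v_2)<v^+$. The raid by $i$ is *open* if $v_i<F_\eta(v_j)$, where $j\ne i$. A branch is *strictly closed* if the reverse strict inequality holds.

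As $\eta\to0$, $F_\eta$ tends to $F(v)=Tv/(2v+s)$. We put $f=F(1)$. The positive fixed point of $F$ is $m=1-d/2$. Near $v_1=1$ we use the coordinates
$$w=v^+-v_1,\qquad a=F_\eta(v_1)-v_2 .$$
For $v_2<v^+$, the truce is open when $w>0$, and the raid by player 2 is open when $a>0$.

### 2.3 Bad Sequences and Changes of Probability

Let $\mathcal A$ be the intersection, over $t\ge0$, of the sets reached at time $t$ by fluid paths in the cube. It is compact, and no fluid path leaves it.

**Definition 3 (Bad sequence).** Fix $\eta$. A bad sequence consists of scales $h_j\to0$, step sequences at these scales, and initial states converging to a point of $\mathcal A$. We require that, for some $L_j\to\infty$, the probability of reaching $\mathcal O$ before time $L_j\log(1/h_j)$ tends to zero.

Let $\mathcal B$ be the set of limits of bad sequences. Let $\mathcal B^+$ and $\mathcal B^-$ be the sets obtained from initial states that are, respectively are not, $CC$-greedy. These sets are compact by a diagonal argument, and are symmetric in the players. Put $\Gamma=\mathcal B^-\cap\Sigma$.

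A *tie* is a state with $|z|=O(h)$, and a *near tie* is one with $|z|=O(h^{3/4})$. A *bad tie* is the limit of a bad sequence of ties. A path is *bad* if it stays in $\mathcal B$.

"With positive probability" means with probability bounded below as $h\to0$. "With high probability" means with probability $1-O(h^c)$. Constants in probability estimates may depend on $\eta$, but those in deterministic estimates do not. Both may depend on $K$ unless we say otherwise.

**Inheritance.** Along a bad sequence, suppose that an event of positive probability is decided at a stopping time of order $\log(1/h)$ or less. By the Markov property, some states reached on this event form a bad sequence. They approach $\mathcal A$ by Lemma 1 below. In particular, a fluid path followed with positive probability is bad, and some bad fluid path starts from each point of $\mathcal B$.

**Overriding.** We may prescribe the greedy actions during a bounded number $n$ of rounds. Every event retains at least $\eta^{2n}$ times its probability under the prescription.

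**Tilting.** During one time unit, we may exponentially tilt player $i$'s noise by $\vartheta\sqrt h$ whenever she plays $D$. This adds a drift $\vartheta\sigma^2\sqrt h\,(1+o(1))$ to $y_i$ in those rounds, where $\sigma^2$ is the noise variance. The likelihood ratio has second moment at most $e^{C\vartheta^2}$. By Cauchy–Schwarz, events of positive tilted probability have positive probability, and events of high probability keep high tilted probability.

On a bounded time interval, $\zeta$ denotes a constant multiple of $1+h^{-1/2}\max|\text{martingale part of }q|$. By Doob's inequality its conditional second moment is bounded, uniformly in $\vartheta$ once $h$ is small.

## 3 Theoretical Results

### 3.1 Setup and Assumptions

**Assumption 1.** The payoffs satisfy $0<P-S\le T-R\le R-P$, that is, $0<s\le g\le1$.

**Assumption 2.** The noise terms are i.i.d., independent of play, bounded and centered, with variance $\sigma^2>0$.

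Assumption 1 gives $s\le d\le1$ and $1/2\le m<f<1$.

### 3.2 Main Results

**Lemma 1.** For all $t,\delta>0$ and small $h$, with probability at least $1-e^{-c/h}$, the process is within $\delta$ of a fluid path on $[0,t]$. This holds uniformly in the initial state.

**Lemma 2.** For small $\eta$:

1. On $\mathcal A$ we have $0\le y_i\le T$ and $-s\le x_i\le1+o(1)$, where $o(1)\to0$ as $\eta\to0$.
2. Fluid paths in $\mathcal A$ that never use $b_{CC}$ converge uniformly to $q^*$.
3. At a point of $\mathcal A\cap\Sigma$ with $v_2>v^-$, the raid by player 1 has positive length if and only if $v_1<F_\eta(v_2)$. If her raid ends during sliding, then $v_1>F_\eta(v_2)$ at its end.

**Theorem 1.** Under Assumptions 1 and 2 there is $\gamma_0<1$ with the following property. For every $\gamma\in[\gamma_0,1)$ there is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$ and every bounded set of initial tables, the following hold with some $c,C>0$.

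1. For every sufficiently small constant $\alpha$, the expected number of rounds needed to reach $\mathcal O$ is at most $C\alpha^{-1}\log\alpha^{-1}$. With probability at least $1-e^{-c/\alpha}$, both greedy actions are then $D$ for the next $e^{c/\alpha}$ rounds.
2. Suppose that all four Q-values start at $R/(1-\gamma)$. With probability tending to one as $\alpha\to0$, the process avoids $\mathcal O$ during the first $c\alpha^{-1}\log\alpha^{-1}$ rounds, and both players cooperate in at least nine tenths of them.
3. If $\alpha_n=\alpha_0(n+1)^{-\omega}$ with $0<\alpha_0\le1$ and $0<\omega<1$, then $q_n\to q^*$ almost surely. In particular, both greedy actions are eventually $D$ forever.

### 3.3 Proof of the Main Theorem

We use Lemmas 3 to 8, stated in Section 3.4. Fix a large $K$. Steps 1 to 6 show that $\mathcal B$ is empty for small $\eta$.

Suppose instead that $\mathcal B\neq\emptyset$ along a sequence $\eta\to0$. Let $\mathcal L$ be the compact set of $v$ such that the levels $(1,v)$ are a subsequential limit of points of $\Gamma$. We show that $\mathcal L$ is nonempty, and then exclude each possible element.

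Consider a point of $\Gamma$ with $v_1\to1$ and $v_2$ bounded away from $0$ and $1$. The raid by player 1 is closed there. Lemmas 3 and 7 give the following rule:

> **(R)** If $a>0$, the raid by player 2 is bad, and it ends with $a<0$. If $a\le0$, then $w>0$ and the cycle is bad.

**Step 1: $\mathcal L\ne\emptyset$.** By Lemma 2(2), a bad process becomes $CC$-greedy within bounded time, so $\mathcal B^+\neq\emptyset$. Follow a bad truce, ended by player 1 say. Its endpoint tends to a state with $x_1=y_1=1$ and $0\le y_2\le x_2\le1$. Then follow her raid, which may be empty.

If $y_2$ has a positive limit, we reach $\Gamma$ with $v_1\to1$, as required. Otherwise the raid ends in bounded time at a point of $\mathcal B^-$ with $z_1=0\ge z_2$ and $y_2\to0$. The raid by player 2 from there is bad, by Lemma 1 if $z_2<0$ and by Lemma 3 if $z_2=0$. This contradicts Lemma 6(2).

**Step 2: $1\notin\mathcal L$.** Both raids are closed near $(1,1)$, so the points of $\Gamma$ there are bad ties. If $1\in\mathcal L$, Lemma 8 gives, up to symmetry, a point of $\mathcal B^+$ within $\kappa$ of $(1,1,1,1)$ with $y_1-y_2\ge\delta$.

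By (3), its truce lasts $O(\kappa/\eta)$ and ends with $y_1-y_2\ge c\delta$. The subsequent raid ends at limiting levels $(1,v)$ with $1-C\kappa\le v<1$. By (R), another bad cycle follows.

We claim that this cycle ends with $w'<0$ when $\kappa$ is small. If $w/\eta\to0$, this follows from (10), since $r(v)<1/2$. Otherwise it follows from (8), because
$$\theta\le C\kappa\min(\tau,1),\qquad 1-\frac{\tau}{e^\tau-1}\ge c\min(\tau,1).$$
The endpoint also has $a<0$, which contradicts (R).

**Step 3: the part of $\mathcal L$ below $f$ is small.** The constants in this step do not depend on $K$.

Let $v\in\mathcal L$ with $v<f$. The raid by player 2 leads to a bad tie with limiting levels $(\mathsf R(v),v)$. The cycle from there leads to
$$\Phi(v):=\mathsf W(\hat y)\in\mathcal L,$$
with $\hat y$ given by (9). Step 2 gives $\Phi(v)<1$. If $\Phi(v)>f$, then $\hat y>f$, so $w'<0$ by Lemma 5(2), contradicting (R). Hence $\Phi(v)\le f$, that is,
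$$\hat y\le y_*:=\mathsf W^{-1}(f)<1.$$

By (9), $\max(v,\mathsf R(v))\ge1-C/K$. For large $K$, this maximum is $\mathsf R(v)$. Since $F(\mathsf R(v))<v$, we obtain $f-v\le C/K$. The same bound applies to $\Phi(v)$.

Lemma 5 also gives, in $C^1$ on bounded sets of $u\ge0$,
$$\Phi(f-u/K)=\mathsf W\Big(1-\frac{(1-f)g}{g+2u/F'(1)}\Big)+O(1/K).$$
The leading term has a positive derivative. It equals $f$ at
$$u_*=\tfrac12F'(1)g\beta,\qquad \beta=\frac{y_*-f}{1-y_*}>0.$$
Therefore $\mathcal L\cap[0,f)$ lies in an interval $J$ of length $O(K^{-2})$ around $f-u_*/K$. For large $K$ we have $|\Phi'|\ge5$ on $J$.

**Step 4: $f\notin\mathcal L$.** Otherwise, apply (R) repeatedly from points tending to $(1,f)$. Each cycle ends with $v_1=1+o(1)$, so by Step 3 it ends with $v_2$ within $o(1)$ of $\{f\}\cup J$.

Until a cycle ends near $J$, we have $a=o(1)$ and $w=o(1)$. During this period, raids by player 2 do not increase $v_2$, and each cycle lowers it by at least $c\min(w/\eta,1)$. If the period never ended, $w$ would tend to zero along the starting points of the cycles. Their limit would contradict Lemma 7.

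So some cycle leads from $f$ to $J$. We evaluate (8) for this cycle, with constants independent of $K$. Put
$$\chi=1-\frac{gf}{f+s}=\frac{d(l+g)}{l^2+g}\le d.$$
Up to factors $1+O(1/K)$, Lemma 5 gives
$$K\theta=\frac{u_*}{f}=\frac{sg\beta}{2(2+s)},\qquad g\tau=(l+g)\theta .$$
To the same accuracy, $|z_1|$ rises linearly to $\chi\theta$ in time $\chi\theta/g$. It returns linearly to zero in time $\theta(2f+s)/(f+s)$. These times add up to $\theta T/g$. Thus
$$\lim\frac{w'}{\eta}=\frac\theta2\Big(d-\frac{s\beta\chi T}{2(2+s)}+O(1/K)\Big).$$

The bound on $\theta$ in Lemma 5(2), applied at $y_*$, gives $y_*-f\le g(1-y_*)/d$. Hence $s\beta\le sg/d\le1$, and the bracket is at least $d/2-O(1/K)$.

The cycle therefore ends at a bad tie with $w'/\eta\ge c/K$. The truce is open there, so a second cycle is bad. By (7), it lowers $v_2$ by at least $c/K$. This produces an element of $\mathcal L$ below $J$, a contradiction.

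**Step 5: $\mathcal L\cap[0,f]=\emptyset$.** By Steps 3 and 4, the expanding map $\Phi$ sends this set into itself. If it is nonempty, it is therefore a single fixed point $v^\circ$. We show that the noise drives the process away from the corresponding orbit.

Let $\Psi_\eta$ be the map on levels given by a raid by player 2 followed by a cycle. By Lemma 5, it converges in $C^1$ on a small fixed square $U$ around $(1,v^\circ)$. The first coordinate of the limit is $1$. The second has derivative at least $4$ in absolute value with respect to $v_2$. Hence, for $[e]=|e_2|-C_1|e_1|$ with $C_1$ large, and for small $\eta$,
$$[\Psi_\eta(v)-\Psi_\eta(v')]\ge3\,[v-v'],\qquad v,v'\in U.$$

The orbit meets $\Sigma$ twice. At the end of the raid by player 2, only the truce is open. At the end of the cycle, only that raid is open, since $w'\le-c\eta$ by Lemma 5(2). In both cases the other branches are strictly closed, so Lemma 4 applies.

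Start from a near tie at the end of such a cycle. We claim that, with high probability, the next such near tie is within $\zeta\sqrt h$ of the image under $\Psi_\eta$.

- By Lemma 4, each passage through $\Sigma$ takes time at most $\sqrt h$.
- A sliding gap, say $z_2$, has drift towards zero on both sides. By Azuma's inequality it stays $O(h^{3/4})$. Put $e=b_{DC}-b_{DD}$ and let $e_{z_2}$ be its $z_2$-component. Under both profiles, $q-z_2\,e/e_{z_2}$ has the sliding drift up to $O(h^{3/4})$.
- Grönwall's inequality then bounds the error in each phase by $\zeta\sqrt h$.
- Every phase ends transversally, and at the end of the truce $z_1$ has negative drift on both sides of zero. The transition times therefore have errors of the same order.

This proves the claim.

Run two copies from the same bad sequence. In one copy, tilt player 2's noise during one time unit of the first truce. This shifts $y_2$ by an amount proportional to $\vartheta\sqrt h$. Let $e_j$ be the difference between the copies at their $j$th returns. Since $\mathsf W'>0$, for any $A$ we can choose $\vartheta$ so that $[e_1]\ge A\sqrt h$ with probability at least $3/4$.

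While both copies return to $U$, we have $[e_{j+1}]\ge3[e_j]-\zeta_j\sqrt h$. For large $A$, Chebyshev's inequality gives $\zeta_j\le2^{j-1}A$ for all $j$, with probability at least $3/4$. Then $[e_j]$ doubles at each return, and one copy leaves $U$ within $O(\log(1/h))$ returns.

Thus the untilted process leaves $U$ with positive probability, at a point within $o(1)$ of $\Psi_\eta(U)$. By inheritance, $\mathcal L$ contains a point below $f$ other than $v^\circ$. This is a contradiction.

**Step 6: $\mathcal L\cap(f,1)=\emptyset$.** Apply (R) repeatedly from such a point. By Step 5, every cycle ends with $a<0$, so the cycles continue forever. Each lowers $v_2$ by at least $c\min(w/\eta,1)$. Hence $w\to0$, and the limit contradicts Lemma 7.

We conclude that $\mathcal B=\emptyset$ for all small $\eta$.

**Step 7: conclusion.** There is no bad sequence, and Lemma 1 brings the process near $\mathcal A$ in bounded time. So, for small $h$ and from every state, the process reaches $\mathcal O$ within time $C\log(1/h)$ with probability at least $c$. Repetition gives the expectation bound.

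The linear flow maps the closure of $\mathcal O$ into $\mathcal O$ in unit time. Lemma 1 and a union bound give the rest of part 1. Part 2 is Lemma 8(2).

For part 3, consider a late time interval of length $C\log(1/h)$, where $h$ is its first step. All its steps lie in $[h/2,h]$. By the conditional Borel–Cantelli lemma, the process visits $\mathcal O$ infinitely often. Also, $\sum_ne^{-c/\alpha_n}<\infty$. So, for each $\delta$, the process is eventually within $\delta$ of a fluid path on every unit interval. The contraction near $q^*$ then gives $q_n\to q^*$. ∎

### 3.4 Additional Lemmas

Throughout, $\eta$ is small.

**Lemma 3 (Branching).**

1. The truce from a point of $\mathcal B^+$ is bad and ends in $\mathcal B^-$. The raid by player 1 from a point of $\mathcal B^-$ with $z_1=0<z_2$ is bad.
2. Let $q\in\Gamma$ have both levels above $v^-$. Either $q$ is a bad tie, or some raid is open at $q$ and bad. If a bad raid ends at $q$ during sliding, then $q$ is a bad tie. If $q$ is a bad tie, every open branch at $q$ is bad.
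3. If $q\in\Gamma$ and $v_2\le v^-<v_1$, the raid by player 2 is bad.

**Lemma 4 (One open branch).** Let $q\in\Sigma$ have levels in $(v^-,1+g/2]$. Suppose that one branch is open and the others are strictly closed. Then $q$ has a neighborhood with the following property. From a near tie in it, with high probability, the process uses only the greedy profiles of the open branch from time $\sqrt h$ until it leaves the neighborhood.

**Lemma 5 (Limit maps).** Put $\phi(u)=u(u+s)$. The following hold as $\eta\to0$.

1. Suppose that a raid starts on $\Sigma$ with the raider at level $y>0$ and her opponent at level $v$, where $y<F(v)$. It ends at levels $y$ and $v'$, where $F(v')<y$ and
$$\int_{v'}^{v}\frac{Tu-y(2u+s)}{\phi(u)^2}\,du=0.\tag{6}$$
For $v=1$ write $v'=\mathsf R(y)$. This function is smooth up to $f$, with $\mathsf R(f)=1$ and $\mathsf R'(f)=2/F'(1)$.

2. Suppose that a truce ends at $x_1=y_1=1$, $0<y_2\le x_2\le1$. The raid that follows ends at levels $(1,v')$, where
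$$\frac{gz_2}{(x_2+s)\phi(y_2)}=\int_{v'}^{y_2}\frac{s+(1-g)u}{\phi(u)^2}\,du,\qquad \theta:=\log\frac{y_2}{v'}\le\frac ld\cdot\frac{gz_2}{x_2+s}.\tag{7}$$
For $x_2=1$ write $v'=\mathsf W(y_2)$. Then $\mathsf W'>0$. If the truce started on $\Sigma$ and its length tends to $\tau\in(0,\infty]$, the final value $w'$ of $w$ satisfies
$$\frac{w'}\eta\to g\Big(\frac{\tau}{e^\tau-1}-1\Big)+l\theta-k\int_{\rm raid}|z_1|\,dt .\tag{8}$$
This limit is negative if $\tau=\infty$ and $y_2\ge f$.

3. A truce from levels $v_2\le v_1<1$ has $\tau=\infty$. It ends with $x_2=1$ and $y_2=\hat y$, where
$$1-\hat y=\frac{g(v_1-v_2)}{g+K(1-v_1)}.\tag{9}$$
If instead $v_1\to1$, $w>0$ and $v_2<1$, then $w/\eta\to g\big(\tau/(1-e^{-\tau})-1\big)$. The truce then ends with $y_2=v_2$ and $x_2=1-(1-v_2)e^{-\tau}$.

4. Let $v_2\in[m,1-\delta]$ and $0<w=o(1)$. A cycle lowers $v_2$ by at least $c\min(w/\eta,1)$ and ends with $w'\le C\eta$. If $\epsilon=\eta+w/\eta$ is small, then
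$$w'=\big(2r(v_2)-1+O(\epsilon)\big)w,\qquad v_2-v_2'=\frac{2r(v_2)v_2}{l}\,\frac w\eta\,(1+O(\epsilon)).\tag{10}$$
Here $r(v)=l(1-v)/(s+(1-g)v)$ is decreasing, and $r(f)=l/(l+g)\in(\frac12,1)$.

5. If $a>0$ and $\epsilon=\eta+a+|w|$ is small, the raid by player 2 raises $w$ by $(2a/F'(1))(1+O(\epsilon))$. It changes $a$ to $-a(1+O(\epsilon))$ and does not increase $v_2$.

The limits (6), (7) and (9) hold locally in $C^1$, provided that $z_2>0$ in (7) and $v_2<v_1$ in (9).

**Lemma 6 (Collapse).**

1. If bad ties converge, as $\eta\to0$, to a point with positive levels, then both levels are at least $m$.
2. Starting points of bad raids by player 2 cannot converge to a state with $x_1=y_1=1$ and $y_2=0$.
3. We have $\mathcal L\subset[m,1]$ and $\mathsf W(f)\notin\mathcal L$.

**Lemma 7 (No resting region).** For every $\delta>0$ and all small $\eta$, no point of $\mathcal B\cap\Sigma$ has $w\le0$, $a\le0$ and $v_2\le1-\delta$.

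**Lemma 8 (Symmetry breaking).** Let $\mathbf 1=(1,1,1,1)$. For each small $\kappa$ there is $\delta>0$ such that, for all small $\eta$:

1. From a tie within $\delta$ of $\mathbf 1$, with positive probability, the process reaches in time $O(\log(1/h))$ a $CC$-greedy state within $\kappa$ of $\mathbf 1$ with $|y_1-y_2|\ge\delta$.
2. From $\mathbf 1$, with probability tending to one, the process stays within $\kappa$ of $\mathbf 1$ until time $c\log(1/h)$. Both players cooperate in a fraction at least $1-C\kappa$ of these rounds.

## 4 Example: Standard Dilemmas

### 4.1 Description

The contribution game of [1] has $(T,R,P,S)=(2+b,\,2b,\,2,\,b)$ with $1<b<2$. Cooperation is observed there for large $b$, such as $b=1.8$. Other common choices are Axelrod's payoffs $(5,3,1,0)$ [8] and $(4,3,1,0)$.

### 4.2 Verification of the Assumptions

In the contribution game, $P-S=T-R=2-b$ and $R-P=2b-2$. Assumption 1 therefore holds for all $b\in[4/3,2)$. In the other two games it reads $1\le2\le2$ and $1\le1\le2$.

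Noise equal to $\pm\sigma$ with equal probabilities satisfies Assumption 2 for every $\sigma>0$. It leaves the fluid equations, and hence their pseudo-steady state, unchanged.

## 5 Discussion

The proof explains why the symmetric fluid model misleads. A small difference between the two tables grows exponentially, which accounts for the logarithm in the lifetime. The learner with the lower values is then pushed down until her own raid becomes open. From there, the players can undercut each other in turn until both defect.

The theorem does not cover every dilemma or every discount factor, and $\gamma_0$ and $\varepsilon_0$ are not explicit. The order of the parameters matters: we fix $\gamma$, then $\varepsilon$, and then take $\alpha$ small. We make no claim about $\gamma\to1$ at fixed $\varepsilon$, or about the particular parameters simulated in [1]. The proof also uses the payoff noise, and the noiseless case remains open.

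## A Additional Proofs

### A.1 Lemma 1

By Azuma's inequality, the martingale part exceeds a fixed $\delta'$ with probability at most $e^{-c/h}$.

Now take sample paths along which $h$ and the martingale part tend to zero. A subsequence converges uniformly, and the indicators of the greedy profiles converge weakly. The $b_G$ are continuous and the sign conditions are closed, so the limit is a fluid path. Hence a suitable $\delta'$ exists for each $\delta$. A profile that the sample paths never use is not used by the limit. ∎

### A.2 Lemma 2

*Part 1.* Each action has frequency at least $\eta$. Its mean reward lies in $[S',T']$, and that of $D$ is at least $P'>0$. By (1), fluid paths therefore enter $\{-s\le x_i\le T,\ 0\le y_i\le T\}$ in bounded time and stay there.

Fix $\delta>0$ and put $H=x_1+\mu(y_1+Tx_2/s)$. Take $\mu$ so small that $\mu T/s<\delta$ and $|H-x_1|\le\delta$. When $x_1\ge1+\delta$, every $\pi_G$ has a negative coefficient in $\dot H$, by (2). The remaining terms are $O(\eta)$. Thus $x_1\le1+3\delta$ after a bounded time.

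*Part 2.* Put
$$H_i=x_i-x^*+\frac{\eta k}{1-\eta-\eta K}(y_i-y^*).$$
Under $b_{DD}$ we have $\dot H_i=-\eta KH_i$. If $e(t)$ is the total weight of $b_{CD}$ and $b_{DC}$, then
$$\dot H_i\le-\eta KH_i+C\eta e,\qquad \dot H_1+\dot H_2\le-\eta K(H_1+H_2)-se/2 .$$
The second inequality gives $\int_0^t\exp(-\eta K(t-u))\,e(u)\,du\le C$. The first then gives $x_i\le x^*+C\eta<0\le y_i$ after a uniform time. From then on the path follows the linear system.

*Part 3.* Put $\psi=y_1-F_\eta(y_2)$. By (5), it suffices to prove that $\dot\psi>0$ whenever $z_1=\psi=0$. At such a point $\dot\psi=\dot x_1-F_\eta'\dot y_2$.

Fix a small $\kappa$. If $y_2\ge\kappa$, the claim holds because $\dot x_1=O(\eta)$. If $y_2\le\kappa$, it follows from
$$\dot x_1\ge-\eta(s+C\kappa),\qquad -\dot y_2=p(y_2-S')\ge\eta(s-C\eta),\qquad F_\eta'\ge T/s-C\kappa .\qquad∎$$

### A.3 Lemma 3

Put $Z=z/h$, which has bounded increments. We stop the process when it leaves a small neighborhood of the point considered.

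*Part 1.* In a nonempty truce, every gap that starts at zero has positive drift. Prescribe $CC$. By Azuma's inequality and a union bound, both gaps are positive from some fixed round $n$ onwards, with probability at least $1/2$. The prescription is then needed in only $n$ rounds, so it is an overriding.

Once the gaps are away from zero, the fluid path is unique until the truce ends. The process must leave $CC$ there, since otherwise a gap would become negative. The same argument applies to the raid, because $z_1$ has negative drift under $DC$.

*Drifts on $\Sigma$.* Both gaps have negative drift under $CD$ and $DC$. Under $DD$, the drift of $z_i$ is $(1-2\eta)(v_i-v^-)$. The combination $z_1-\lambda(v_2)z_2$ has the same drift under $DC$ and $DD$, namely
$$\delta_q=(1-2\eta)\big(v_1-F_\eta(v_2)\big).$$
Put $\ell=Z_1-\lambda(v_2)Z_2$.

*Leaving a tie.* An open truce is treated as in part 1. If the raid by player 1 is open, prescribe $D$ for her. Then $\ell$ has negative drift, and $Z_2$ has negative drift whenever it is positive. With probability at least $1/2$, we therefore have $\ell_n\le-cn$ and $\lambda Z_{2,n}\le cn/2$ for all $n$ beyond a constant. So $Z_1<0$ from then on, and the raid is followed with positive probability.

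*Reaching a tie.* Let $D=|Z_2|$ if $v_2>v^-$, and $D=Z_2^+$ otherwise. Start from a $DD$-greedy state with $D\le C$ and $\ell<-A$, where $A$ is large. Prescribe the greedy action of player 1 to be defection, and stop when $\ell\ge-A$.

The variable $D$ has negative drift when it is large. Choose $0<\nu\ll\mu\ll1$, and put $\Xi=e^{\mu D+\nu\ell}$ and $\Theta=e^{\nu\ell}$. Then
$$\mathbb E_n\Xi_{n+1}\le(1-c)\Xi_n+C\Theta_n .$$
If $\delta_q<0$, then $\mathbb E_n\Theta_{n+1}\le(1-c)\Theta_n$. If $\delta_q\ge0$, then $\mathbb E_n\Theta_{n+1}\ge(1+c)\Theta_n$ in a small enough neighborhood, because the increments of $\ell$ have variance bounded below.

In both cases, telescoping gives $\mathbb E\sum\Theta_n\le Ce^{-\nu A}$. Hence $\mathbb E\sum\Xi_n\le Ce^{-\nu A}<1/2$. With probability at least $1/2$ we thus have $\mu D<\nu|\ell|$ throughout. This implies $Z_1<0$, so the prescription is never needed. When $\ell$ reaches $-A$, we have $Z_1<0$ and $D\le A$. For $v_2>v^-$, that state is a tie.

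From a $DC$-greedy state, overriding keeps $Z_1$ negative until $Z_2\le0$, with positive probability. At that moment $|Z_2|\le C$. So, when $v_2>v^-$:

> $(*)$ From a $DC$-greedy state, with positive probability, player 1 stays $D$-greedy until there is a tie or the process leaves the neighborhood.

*Part 2.* From a $DD$-greedy state, both gaps rise. In time $o(1)$ we reach a tie, $DC$ or $CD$. Apply $(*)$.

Suppose that, for every $t>0$, a tie occurs before time $t$ with probability bounded below independently of $t$. A diagonal argument then makes $q$ a bad tie. Otherwise the raid is followed for a positive time with positive probability, so it is open and bad.

The end of a sliding raid by player 1 is a limit of bad $DC$-greedy states. Her raid is closed there, by Lemma 2(3). Hence this endpoint is a bad tie.

*Part 3.* From a $DD$- or $DC$-greedy state, the argument above reaches $Z_1\le0$ and $\ell\ge-A$ in time $o(1)$, since $\delta_q>0$. From a $CD$-greedy state, we reach the same set by keeping $Z_2$ negative until $Z_1\le0$.

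Now prescribe $D$ for player 2. The drift of $\ell$ is positive under $DD$. It is also positive under $CD$, because $T^2/s>v_1+s$. Moreover, $Z_1$ has negative drift whenever it is positive. As when leaving a tie, $Z_2=(Z_1-\ell)/\lambda$ stays negative after a bounded number of rounds, with positive probability. ∎

### A.4 Lemma 4

Suppose that $|Z|\le n$, where $n\ge h^{-1/4}$. By Azuma's inequality, except with probability $e^{-cn}$, each of the following lasts at most $Cn$ rounds:

- a stay in $DD$;
- a stay in $CC$, if the truce is closed;
- a closed raid, since its $\ell$ has positive drift.

Combine this with $(*)$ and the arguments for entering an open branch in A.3. With probability at least $c$, the process uses the open branch in all rounds from $Cn$ to $C'n$, where $C'\gg C$. The linear drift then gives it a margin of order $n$. It subsequently abandons the branch inside the neighborhood with probability at most $e^{-cn}$.

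If the attempt fails, then $|Z|\le C''n$ at round $C'n$, and we try again. Starting from $n=O(h^{-1/4})$, there are $c\log(1/h)$ attempts within $h^{-1/2}$ rounds. All of them fail with probability $O(h^{c})$. ∎

### A.5 Lemma 5

*Parts 1 and 2.* At $\eta=0$, the raider's value $x_1=y$ is constant. During sliding at level $v$, equations (4) and (5) give
$$\frac{d}{dv}\,\frac{y_1-y}{\phi(v)}=-\frac{Tv-y(2v+s)}{\phi(v)^2}.$$
This proves (6). That equation says that $y$ is a smoothly weighted average of $F$ on $[v',v]$, which gives the statements about $\mathsf R$.

Before sliding, $T-y_1$ and $x_2+s$ decay at the same exponential rate. So $y_1$ rises to $1+gz_2/(x_2+s)$, and the identity in (7) follows. Its left side decreases in $y_2$, so $\mathsf W'>0$.

During sliding, $d\theta=(1-p)\,dt$ and
$$\frac{dy_1}{d\theta}=\frac{v(T-y_1)}{v+s}-y_1\le-\frac dl .$$
This gives the bound on $\theta$. Each phase of the raid is a smooth equation, depends smoothly on $\eta$, and ends transversally. The convergence therefore holds in $C^1$.

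*Part 3.* System (3) is linear, with modes $e^{-(1-\eta)t}$ and $e^{-K\eta t}$. Up to $O(\eta)$, the quantity $g+K(1-y_i)$ is multiplied by $e^{-K\eta t}$. This gives (9). The convergence is in $C^1$, because the truce lasts at least $c/\eta$ and the fast mode is exponentially small.

If $v_1\to1$, then to leading order $x_1$ rises by $(\eta g+w)(1-e^{-\tau})$ and $y_1$ rises by $\eta g\tau$. Equating the two gives the formula for $w/\eta$.

*Formula (8).* The same computation gives its first term. This remains valid for $\tau=\infty$: after a truce of length $t$, we have $R'-x_1\le C\eta(t+1)e^{-t/2}$. During the raid, $\dot x_1/\eta\to-l(1-p)+k|z_1|$, which gives the other two terms. If $x_2=1$ and $y_2\ge f$, then $l\theta\le gl/(2+s)<g$.

*Part 4.* For small $\epsilon$, the following hold with relative error $O(\epsilon)$. In the truce, $\dot x_1=\eta g$. Hence the truce lasts $\tau=2w/(\eta g)$, raises $x_1$ by $2w$, and ends with $z_2=(1-v_2)\tau$.

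The raid takes $|z_1|$ to $gz_2/(v_2+s)$. It then reduces $|z_1|$ at rate $1-gv_2/(v_2+s)$ per unit of $\theta$. Thus $l\theta=r(v_2)g\tau$. The raid lowers $x_1$ by $\eta l\theta$ and $v_2$ by $v_2\theta$, which proves (10). When $w/\eta$ is bounded below, the remaining claims follow from parts 2 and 3.

*Part 5.* The quantity $y_2-F_\eta(y_1)$ starts at $-a$ and rises at the rate $F'(1)|\dot y_1|(1+O(\epsilon))$. By (5), the raid ends when it reaches $a(1+O(\epsilon))$. Finally, $\dot x_2<0$ by (4), since $pl\le pT=f+O(\epsilon)$. ∎

### A.6 Lemma 6

*Small values.* We first show that, for a small fixed $\kappa$, no state with $z_1<0=z_2$ and $y_1,y_2\le\kappa$ is bad.

Along the motions below, the $y_i$ stay $O(\kappa)$. So $\lambda\ge\lambda_0>1$. A nonnegative $x_i$ decreases at rate at least $c\eta$, by (4) and (5).

Suppose that a path reaches $z_1\le0$, $z_2<0$ and $x_2<v^-$. Then $x_2$ stays below $v^-$, and $z_2$ has negative drift near zero. The profile $CC$ is never used again, so the path converges to $q^*$ and is not bad. This happens whenever the sliding level reaches $v^-$ before the raid ends.

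A bad raid therefore ends on $\Sigma$, with $v_1>F_\eta(v_2)\ge v_2\ge v^-$. By Lemma 3, the raid by the player with the lower level is bad in turn. We obtain an infinite sequence of bad raids.

Each of these later raids lasts at least a constant time. Indeed, let player 1 be the raider and put $u_i=y_i-v^-$, so that $u_1(0)\le u_2(0)$. Since $p-\eta\le Cu_2$, equations (4) and (5) give
$$\dot u_1-\dot u_2\le-(1-\eta)(u_1-u_2)+Cu_2 .$$
Hence $u_1-u_2\le C\int_0^tu_2$, and for $t$ below a constant,
$$\frac{e^{K\eta t}z_1(t)}{1-2\eta}=\int_0^te^{K\eta t'}(u_1-\lambda u_2)\,dt'\le\big(Ct-(\lambda_0-1)\big)\int_0^tu_2<0 .$$
So each raid lowers $v_1+v_2$ by at least $c\eta$. The sequence cannot be infinite.

*Part 1.* Suppose that $0<v_2\le v_1$ and $v_2<m$. Then $v_2<F(v_2)\le F(v_1)$, so the raid by player 2 is open. It leads to a bad tie with levels $v_2$ and $v_1'<F^{-1}(v_2)$.

The iterates of $F^{-1}$ on $(0,m)$ tend to zero. After finitely many raids, both levels are below $\kappa/2$. The next raid contains a state excluded above.

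*Part 2.* The limiting raid never ends, and along it $y_1,y_2\to0$. For small $\eta$, the raid therefore reaches an excluded state.

*Part 3.* If $v\in\mathcal L$ and $v<f$, the raid by player 2 is bad, by Lemma 3. Parts 1 and 2 give $v\ge m$ and $\mathsf R(v)\ge m$. It remains to show that $v=\mathsf W(f)$ cannot satisfy both inequalities.

Assume $v\ge m$. We have $1-f=d/(2+s)$, and $s+(1-g)u\le d(l+g)/(2+s)$ for $u\le f$. So (7) gives
$$\frac{g}{l(l+g)\phi(f)}\le\int_v^f\frac{du}{\phi(u)^2}\le\frac{(f-v)(f+v+s)}{(2v+s)\,\phi(v)\,\phi(f)} .$$
Here $\phi(v)\ge m(l+g)/2$ and $2v+s\ge T$. Also $f-v\le f-m=s(1-m)/(2+s)\le T/12$. Therefore $f-v\ge6gm/(13l)$, and
$$1\ge\frac{f-v}{f-m}\ge\frac9{13}\cdot\frac m{1-m}.$$
It follows that $m<3/5$ and $v-m\le\frac4{13}(f-m)$.

Consider the numerator in (6),
$$Tu-v(2u+s)=s(u-m)-(v-m)(2u+s).$$
It is affine and increasing in $u$. Put $t=(u-m)/(1-m)$. On $[0,1]$, the weight $\phi^{-2}$ has logarithmic derivative at least $-4/(1+t)$. The mean of $t$ under this weight is therefore at least its mean under $(1+t)^{-4}$, which is $2/7$.

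At $t=2/7$ we have $u\le5/7$, so $(2u+s)/(2+s)\le17/21$. The numerator there is at least
$$s(1-m)\Big(\frac27-\frac4{13}\cdot\frac{17}{21}\Big)>0 .$$
The integral over $[m,1]$ is thus positive, and $\mathsf R(v)<m$. ∎

### A.7 Lemma 7

Put $H=y_2+c_1x_1+c_2z_1-c_3z_2$, where $c_2=f/2$, $c_3=c_2g/(2l)$ and $c_1$ is large. At $\eta=0$ and levels $(1,v)$, its drifts are:

| Profile | Drift of $H$ |
|---|---|
| $CC$ | $-c_3(1-v)$ |
| $DC$ | $-c_2g+c_3(v+s)$ |
| $DD$ | $-v+c_2-c_3v$ |
| $CD$ | $(1+c_3)(T-v)-(c_1+c_2)l$ |

All four are negative for $f\le v<1$.

Suppose that the lemma fails. Let $q_0$ minimize $H=v_2+c_1v_1$ on the compact set $\Omega=\mathcal B\cap\Sigma\cap\{w\le0,\ a\le0\}$. Since $v_1=1+o(1)$ on $\Omega$, the minimizer has $v_2\le1-\delta/2$. So $H$ decreases strictly along all fluid paths near $q_0$.

Follow a bad path from $q_0$ for a short time. Then return to $\Sigma$ along the bad truce and raid of Lemma 3(1), or along the unique fluid path when a gap is negative. Every branch at $q_0$ has length zero, so this return is also short. We obtain points of $\Gamma$ arbitrarily close to $q_0$ with $H<H(q_0)$. They lie outside $\Omega$.

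If $a(q_0)<0$, these points have a tiny $w>0$. By (10), repeated cycles make $w$ nonpositive or shrink it geometrically, with total displacement $O(w/\eta)$. This gives a point of $\Omega$ with smaller $H$. If $w(q_0)<0$, these points have a tiny $a>0$, and one short raid gives the same contradiction. Hence $w(q_0)=a(q_0)=0$.

Take one of these points, and follow the raid by player 2 if $a>0$. We obtain a bad tie with $a\le0$ and arbitrarily small $w>0$. The inequality $H<H(q_0)$ gives $|a|\le Cw$.

From such a tie, as long as $w=O(\eta^{3/2})$, there are two ways to continue:

- one cycle, followed by the raid by player 2;
- two cycles, followed by that raid.

The second is available because the first cycle ends at a bad tie with $w'>0$, as $r(f)>1/2$. Both ways end at a bad tie with $-Cw\le a\le0$. By Lemma 5(4) and 5(5), they multiply $w$ by $\mu/\eta$ and $2r(f)\mu/\eta$ respectively, up to factors $1+O(\sqrt\eta)$. Here $\mu=4f/((l+g)F'(1))$.

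Choose $n=O(\log(1/\eta))$ with $(2r(f))^n\ge2\mu/\eta$. Repeat the first way until $w(\mu/\eta)^n$ first exceeds $\eta^{3/2}/(2\mu)$. This quantity is then at most $\sqrt\eta$. Since $1<2r(f)<2$, some $j\le n$ satisfies
$$w(\mu/\eta)^n(2r(f))^j\in[\sqrt\eta,\,2\sqrt\eta].$$
Continue $n$ more times, using the second way $j$ times. The accumulated error factor tends to one.

We reach a bad tie with $w$ of order $\sqrt\eta$ and $v_2\to f$. Its truce has $\tau=\infty$ and ends with $x_2=1$ and $y_2=f$. Hence $\mathsf W(f)\in\mathcal L$, contradicting Lemma 6(3). ∎

### A.8 Lemma 8

Put
$$X=x_1-x_2,\quad Y=y_1-y_2,\quad N=|X|+|Y|,\quad V=Y-X=z_2-z_1,\quad L=Y-\rho X,$$
where $\rho=g/l<1$. Choose $\kappa\gg\delta_2\gg\delta_1\gg\delta\gg\eta$.

*Confinement.* With high probability, the state stays within $\kappa$ of $\mathbf 1$ until $N$ exceeds $\delta_2$ or time $\log^2(1/h)$ has passed. We check each side of this box, using Azuma's inequality to bound motion against a drift.

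If $z_i<-N$, the profile is $DD$ and both gaps rise. So $z_i\ge-C\delta_2$. By (1), $x_i$ has negative drift above $1+C\delta_2$. These facts give the upper bounds.

The sum $y_1+y_2$ has positive drift outside $DD$. From a $DD$-greedy state, one gap rises to zero and slides within $O(h^{3/4})$. The other gap then closes, because both raids are strictly closed. A near tie is thus reached within time $C\delta_2$.

If $(y_1+y_2)/2$ has fallen to $1-\kappa/4$, Lemma 4 starts a truce at this near tie. The truce brings both $y_i$ back above $1-C\delta_2$. This gives the lower bounds.

*Windows.* A window lasts one time unit, continues until the next $DD$-greedy round, and ends at the following near tie. Put $I=\eta+\mathbb 1\{G\ne CC\}$. With high probability,
$$\int_{\rm window}\big(I+|1-x_1|+|1-x_2|\big)\,dt\le C\kappa.\tag{11}$$

To see this, consider the three parts of a window. In the first part, confinement of $x_1+x_2$ bounds the time in $CD$ and $DC$ by $C\kappa$. Confinement of $y_1+y_2$ then bounds the time in $DD$. In the second part, $y_1+y_2$ has drift at least $cI$, and $x_i$ has drift $1-x_i+O(I)$. The third part lasts at most $C\delta_2$. In particular, a window has length $O(\kappa/\eta)$.

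*Linearization.* Put $A_i=x_i-kz_i^-$ and $B_i=y_i-kz_i^+$, and let bars denote averages over the players. Let $\bar p$ be their average probability of cooperating. Define $\Lambda$ by $\Lambda_0=0$ and
$$\dot\Lambda=(1-2\eta)\big(\mathbb 1\{G=DC\}-\mathbb 1\{G=CD\}\big).$$
When it is nonzero, $\dot\Lambda$ has the sign of $V$. By (1), the drifts of $X$ and $Y$ are
$$-\bar p\,(A_1-A_2)+(\bar A+s)\dot\Lambda,\qquad -(1-\bar p)(B_1-B_2)+(T-\bar B)\dot\Lambda .$$
The first terms are $-X+O(IN)$ and $O(IN)$. The coefficients of $\dot\Lambda$ are $l+O(\kappa)$ and $g+O(\kappa)$.

After the martingale part of $q$ is removed, these coefficients have total variation $O(\kappa)$, by (11). Summation by parts replaces them by $l$ and $g$, at a cost $C\kappa\max|\Lambda|+\zeta\sqrt h$. The equation for $Y$ gives $\max|\Lambda|\le C\max N+\zeta\sqrt h$.

Define $\tilde X$ and $\tilde Y$ by
$$d\tilde X=-\tilde X\,dt+l\,d\Lambda,\qquad d\tilde Y=g\,d\Lambda,$$
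with initial values within $C\kappa N_0$ of $X_0$ and $Y_0$. The first equation is stable, so on a window
$$|X-\tilde X|+|Y-\tilde Y|\le E_t:=C\kappa\max_{[0,t]}N+\zeta\sqrt h .$$
The corresponding $\tilde L$ and $\tilde V$ satisfy
$$d\tilde L=\rho\tilde X\,dt,\qquad d\tilde V=\tilde X\,dt-(l-g)\,d\Lambda,\qquad (1-\rho)\tilde X=\tilde L-\tilde V.\tag{12}$$
Whenever $|\tilde V|>E$, the term in $\Lambda$ does not move $\tilde V$ away from zero. Grönwall's inequality thus gives
$$\max_{[0,1]}N\le C(N_0+\zeta\sqrt h).\tag{13}$$

Starting from $N_0=0$ and iterating (13), we get $N<\delta_2$ until time $c\log(1/h)$, with probability tending to one. Together with (11), this proves part 2.

*Growth.* Suppose that $L_0>0$, that $X_0,V_0\ge-C\kappa L_0$, and that $\zeta\sqrt h\le\kappa L_0$. Start $\tilde X$ at $X_0^+$.

As long as $E\le\tilde L/4$, the variable $\Lambda$ decreases only when $\tilde V\le E$, and then $\tilde X\ge3\tilde L/4$. Hence
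$$\tilde X_t\ge e^{-t}\min(X_0^+,L_0/2)\ge0,$$
and $\tilde L$ is nondecreasing. Also, $\tilde V$ cannot decrease while it is below $-E$. By (12), $N\le C\tilde L$, and so $E\le C\kappa\tilde L$. The condition $E\le\tilde L/4$ therefore persists. At the end of the window,
$$L\ge(1-C\kappa)\big(L_0+c\min(X_0^+,L_0)\big).\tag{14}$$

At a near tie, $X_0\ge L_0$. So each window between near ties multiplies $L$ by at least $1+c'$. If $L_0\ge A\sqrt h$, the probability that $\zeta\sqrt h\le\kappa L$ ever fails is at most
$$\sum_jCA^{-2}(1+c')^{-2j}.$$
This is below $1/4$ for large $A$. The case $L_0\le-A\sqrt h$ is symmetric.

*Starting the growth.* If $|L_0|<A\sqrt h$ at the initial tie, tilt player 1's noise for one time unit. This adds a nondecreasing term to $\tilde Y$, $\tilde L$ and $\tilde V$. Its final value $\Delta$ is at least $c\eta\vartheta\sigma^2\sqrt h$.

The same sign arguments, with Grönwall's inequality, give at the end of this unit
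$$X,\ V,\ L-\Delta\ \ge\ -C\kappa\Delta-C(A+\zeta)\sqrt h .$$
For large $\vartheta$, with positive probability, the hypotheses of (14) hold and the next window ends with $L\ge A\sqrt h$.

*End of the proof.* With positive probability, $N$ therefore reaches $\delta_1$ within $O(\log(1/h))$ windows. By (11), a $CC$-greedy round occurs within the next time unit. By (13), $N$ is still below $\delta_2$ then. At that round, up to symmetry,
$$Y\ge\tilde L-E\ge c\delta_1\ge\delta .$$
This proves part 1. ∎
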